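\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{On the Minimum Age of Information over a Gaussian Channel with Poisson Updates and a Small Buffer: Exact Second-Order Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source generates $N$-bit status updates at Poisson times and sends them over a Gaussian channel. Its buffer holds about one update. We minimize the average age of information (AoI) over all channel codes and packet management rules together, including schemes that store arbitrary functions of several updates. The model has a sliding-window power constraint and a random seed shared by the two ends. Let $n$ be the time needed to send $N$ bits at capacity, and let $\sigma=\Theta(\sqrt N)$ be its standard deviation according to the channel dispersion. For a fixed load and a buffer of $(1+d)N$ bits, $0\le d\le N^{-2/5}$, we prove that the minimum average AoI without feedback is $(a-\alpha d)n+b\sigma+o(\sqrt N)$ as $N\to\infty$. The coefficients are determined for every load, and $b>0$. With output feedback and at least $\ln^2N$ spare bits, the same formula holds without the term $b\sigma$. Both limits are attained by a rateless code with a simple threshold rule. In the usual block error model, every scheme with a one-update buffer and a fixed blocklength pays a larger penalty, of order at least $\sqrt{N\ln N}$. For a one-update buffer without feedback, we also find the second-order term when the load grows with $N$, up to one update per channel use.
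\end{abstract}

\section{Introduction}
A monitor that tracks a remote process needs a recent sample of it. The age of information (AoI) \cite{KYG} measures how old the newest sample at the monitor is. When samples are short, coding and freshness are in conflict: a longer codeword is decoded more often, but it arrives later and occupies the channel while newer samples appear.

This conflict was studied for queues with finite blocklength codes in \cite{Dev,Sac}, using the bounds of \cite{PPV}. Wang \emph{et al.} \cite{Wang} combined it with packet management \cite{CCE}. Their source has Poisson updates, a buffer for one update, a Gaussian channel and no feedback. They computed the average AoI of non-preemption (NP), preemption (PR) and retransmission (RT) schemes, optimized the blocklength of each, and found that the best of the three depends on the generation rate.

Related results optimize one part of such a system. For an error-free slotted link, the optimal preemption rule has a threshold structure \cite{WFY}. Preemption with random service times is treated in \cite{Akar,LIU}, and rateless transmission in \cite{FY}, with a source that learns when a service ends. On erasure channels, \cite{YNSZ} compares incremental and fixed redundancy, and \cite{NTN} bounds the AoI of codes without feedback. The recent work \cite{WJ} shows that varying the blocklength can help without feedback, for updates generated at will and a given finite list of codes.

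What is the smallest AoI that the system of \cite{Wang} can reach with \emph{any} code and \emph{any} rule? To our knowledge, the finite blocklength term of this minimum was not known, even in order. There are two difficulties. A general encoder can mix updates in its buffer, so it need not behave like a queue. Also, the source must decide whether to overwrite an update without knowing whether it has been decoded.

This paper makes three contributions, all asymptotic in the update size $N$ and under the model of Section II. (1) For every fixed load and every buffer of $N$ to $N+N^{3/5}$ bits, we determine the minimum average AoI without feedback to within $o(\sqrt N)$. The finite blocklength penalty has order $\sqrt N$, and we give its coefficient. (2) If the buffer has at least $\ln^2N$ spare bits, we show that output feedback removes exactly this penalty. Feedback is therefore worth a computable number of buffer bits, of order $\sqrt N$. (3) For a one-update buffer without feedback, we show that a fixed blocklength costs at least order $\sqrt{N\ln N}$ in the error model of \cite{Wang}. We also show how the optimal penalty rises to that order as the load grows.

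The leading term is the optimum of an error-free queue, the continuous-time counterpart of \cite{WFY}. The new results concern the next term. Our change-of-measure and threshold decoding arguments build on \cite{PPV,PPVfb}, and \cite{PPVfb} already showed that feedback removes the dispersion from the mean length of a single transmission.

\section{System Model}
\subsection{System Description}
Slot $t$ is the interval $(t-1,t]$. In it the destination receives $R_t=X_t+Z_t$, where the $Z_t$ are independent standard normal variables. For every set $\mathcal T$ of consecutive slots we require
\begin{equation}\label{power}
\sum_{t\in\mathcal T}X_t^2\le\gamma|\mathcal T|+\kappa .
\end{equation}
This is the window constraint of \cite{JA}. It models a fixed signal-to-noise ratio $\gamma$, since almost no energy can be saved in idle periods. Some allowance $\kappa$ is needed, because $\kappa=0$ would be an amplitude constraint. We take any $\kappa$ with $N^{1/4}\ll\kappa\ll N^{1/2}$ and put
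\[
K=\kappa+N/\kappa^2,\qquad\text{so that } N^{1/3}\le K=o(\sqrt N).
\]
The capacity and dispersion, in nats, are
\[
C=\tfrac12\ln(1+\gamma),\qquad V=\frac{\gamma(\gamma+2)}{2(1+\gamma)^2}.
\]

Updates are generated at the times $g_1<g_2<\cdots$ of a Poisson process of rate $\lambda\le1$ per slot. Their contents $W_j$ are independent uniform $N$-bit words. The buffer has $B=(1+d)N$ bits, where $0\le d\le N^{-2/5}$. We write
\[
L=N\ln2,\quad n=\frac LC,\quad\sigma=\frac{\sqrt{nV}}C,\quad\epsilon=\frac\sigma n,
\]
and call $\rho=\lambda n$ the load. The normal tail and density are $Q$ and $\varphi$. The letter $A$ denotes sufficiently large constants.

\subsection{Packet Management Schemes}
\subsubsection{General schemes}
At time $g_j$, the buffer content becomes $S_j=F_j(S_{j-1},W_j)\in\{0,1\}^B$, for an arbitrary map $F_j$. Each input $X_t$ is an arbitrary function of the buffer content at time $t-1$. These maps may depend on the time, on the generation times so far, and on a seed shared with the destination. \emph{With feedback}, they may also depend on all past channel outputs.

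After each slot the destination may announce one word, computed from the outputs and the seed. An update is delivered when its content is first announced after its generation. The AoI at time $t$ is $t$ minus the latest generation time of a delivered update, and it starts from zero. The average AoI is the upper limit of its expected time average. Its infimum over all schemes is $\Delta^*$ without feedback and $\Delta^*_{\rm fb}$ with feedback.

Wrong announcements are thus ignored, as with ideal error detection. This only strengthens the converse, since our codes announce a wrong word with probability $O(n^{-10})$ per slot.

\subsubsection{Soft preemption (SP) scheme}
Measure time in units of $n$. The \emph{first $r$-cluster} of a point set is its initial run of points with consecutive gaps less than $r$. Let $\Pi$ be a Poisson process of rate $\rho$ on $(1,\infty)$. Let $\cC$ and $\cC'$ be the first $1$-clusters of $\Pi$ and of $\{1\}\cup\Pi$. Put $f_v(y)=y^2/2-vy$, and define $c$ by
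\begin{equation}\label{cdef}
\E\min_{y\in\cC}f_c(y)=0 .
\end{equation}
The left side is continuous in $c$, is positive at $1/2$, and decreases strictly to $-\infty$. Hence $c$ is unique and $c>1/2$. Let $Y$ be the point of $\cC$ closest to $c$, which attains the minimum.

In the SP scheme, the source keeps sending a long codeword for the update it holds, and the destination tries to decode after every slot. The source tracks the expected AoI $y$ at the moment this update was accepted. Suppose that a new update appears after a holding time $s$, and that replacing the held update would lose it with probability $p$. The source accepts the new update if and only if
\begin{equation}\label{rule}
py+\tfrac12\min\{s,1\}<c ,
\end{equation}
and in that case replaces $y$ by $s+py$. The first update is always accepted. Without feedback, $p$ is roughly $Q((s+d-1)/\epsilon)$. With feedback it is $0$ or $1$. The code is given in Section III-C.

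\subsection{The Evolution of AoI}
We compare all schemes with the following \emph{threshold queue}, in which time is again measured in units of $n$. Each update $j$ has random thresholds $T'_j\le T_j$ in a small window $[1-w,1+w]$. A policy accepts or discards each update when it is generated. An accepted update is held until the next acceptance. If its holding time $x$ is less than $T'_j$, it is lost. Otherwise it is delivered at time $g_j+\min\{T_j,x\}$.

The decisions are adapted to a filtration $\cF_t$ in which the generation process is Poisson of rate $\rho$. There are two versions.
\begin{itemize}
\item \emph{Blind.} The pairs $(T_j,T'_j)$ are i.i.d.\ and independent of the filtration. Put $\tau=\E T_j$ and $p_j(s)=p(s)=\Pr\{T'_j>s\}$.
\item \emph{Informed.} Each $g_j+T'_j$ is a stopping time, almost surely not a generation time. Given $\cF_{g_j}$ and all generation times, the means of $T_j$ and $T'_j$ are at least $\tau$ and $\tau'$, two constants in the window. Put $p_j(s)=\one\{T'_j>s\}$.
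\end{itemize}

Call an accepted update \emph{mature} if it is held for at least $1-w$. Only mature updates can be delivered, and we reserve the index $k$ for them. Let $t_1<t_2<\cdots$ be their generation times, $t_0=0$ and $Y_k=t_k-t_{k-1}$. Let $D_k$ be the time from $t_k$ until a mature update of index at least $k$ is delivered. The AoI at time $t$ equals
\begin{equation}\label{age}
t-\max\{t_k:t_k\le t\}+\sum_{k\ge1}Y_k\one\{t_k\le t<t_k+D_k\}.
\end{equation}
Hence update $k$ accounts for the area $U_k=Y_k^2/2+Y_kD_k$.

Let $e_k$ indicate that update $k$ is lost, and let $\chi_k\ge e_k$ indicate a generation in its window $(t_k+1-w,t_k+1+w]$. A loss gives $D_k=Y_{k+1}+D_{k+1}$. Therefore
\begin{equation}\label{delay}
\begin{gathered}
D_k=T_k+e_kY_{k+1}+r_k,\\
-2w\chi_k\le r_k\le\chi_k(D_{k+1}-1+w).
\end{gathered}
\end{equation}

\section{Performance Analysis of Average AoI}
We first state the results. For $u\ge0$ let
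\begin{equation}\label{M}
M(u)=\min\Big\{0,\ \E\min_{y\in\cC'}f_{c-u}(y)\Big\},
\end{equation}
and define three functions of $\rho$:
\begin{align}
a&=1+c,\qquad \alpha=\frac{\rho}{\E Y}\,\E[M(Y)-M(0)],\label{aalpha}\\
b&=\frac{\rho}{\E Y}\,\E\int_{-\infty}^{\infty}\big[M(YQ(x))-M(Y\one\{x<0\})\big]dx.\label{b}
\end{align}

\begin{theorem}\label{main}
Fix $\gamma>0$ and $\rho>0$. As $N\to\infty$, uniformly in $0\le d\le N^{-2/5}$,
\begin{equation}\label{nofb}
\Delta^*=(a-\alpha d)n+b\sigma+O(K).
\end{equation}
If also $B\ge N+\ln^2N$, then
\begin{equation}\label{fb}
\Delta^*_{\rm fb}=(a-\alpha d)n+O(K).
\end{equation}
The SP scheme attains both, and $\alpha,b>0$.
\end{theorem}

\begin{theorem}\label{high}
Fix $\gamma$, let $B=N$, and let $\rho\to\infty$ with $\lambda\le1$. Then
\[
\Delta^*=a(\rho)n+(1+o(1))\,\sigma\sqrt{\tfrac12\ln\min\{\rho,\sqrt n\}} .
\]
\end{theorem}

\begin{theorem}\label{block}
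Fix $\gamma$ and $\rho$, and adopt the model of \cite{Wang}: the buffer holds one update, each completed transmission takes $m$ slots and fails independently with probability $q_m=Q((mC-L)/\sqrt{mV})$, and failed or interrupted transmissions are not used. For every $m$ and every causal rule for discarding, preempting and retransmitting without feedback, the average AoI is at least
\[
an+(1+\alpha-o(1))\,\sigma\sqrt{\ln n}.
\]
\end{theorem}

To interpret the coefficients, put $\theta=c-1/2$. The inner minimum in (\ref{M}) is negative exactly when $u<\theta$. The function $M$ is bounded, Lipschitz, concave and nondecreasing. It is negative below $\theta$ and zero from $\theta$ on. Since $Q(x)-\one\{x<0\}$ integrates to zero, the integrand in (\ref{b}) can be replaced by the Jensen gap
\[
M(YQ(x))-Q(x)M(Y)-(1-Q(x))M(0).
\]
This is the cost of deciding without knowing whether the held update has been decoded. As $\Pr\{Y>\theta\}>0$, both $b$ and $\alpha$ are positive.

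For $\rho\ge\sqrt2$, the first point of $\Pi$ solves (\ref{cdef}) with $c\le1$. Then $Y-1$ is exponential with rate $\rho$ and $M(u)=\min\{0,u-\theta\}$. Using $\int_x^\infty Q=\varphi(x)-xQ(x)$, we obtain
\begin{equation}\label{closed}
\begin{gathered}
\theta=\frac{\rho+2}{2\rho(\rho+1)},\qquad a=\frac32+\theta,\qquad\alpha=\frac{\rho^2\theta}{\rho+1},\\
b=\frac{\rho^2}{\rho+1}\,\E\big[Y\varphi\big(Q^{-1}(\theta/Y)\big)\big].
\end{gathered}
\end{equation}

\subsection{Optimal Packet Management in the Threshold Queue}
For the blind queue define
\begin{multline}\label{Jb}
J=a+\tau-1\\
+\frac{\rho}{\E Y}\E\int_{1-w}^{1+w}\big[M(Yp(s))-M(Y\one\{s<1\})\big]ds,
\end{multline}
and for the informed queue define
\begin{equation}\label{Ji}
J=a+\tau-1+\alpha(\tau'-1).
\end{equation}

\begin{proposition}\label{queue}
Fix $\rho$ and let $w$ be small. In either queue, every policy has expected average AoI at least $J-O(w^{7/4}+h^{-1/2})$ on $[0,h]$, for $h\ge1$. If the threshold pairs are i.i.d., are independent of the generation times and have means $\tau,\tau'$, then rule (\ref{rule}) with $p=p_j(s)$ has average AoI at most $J+O(w^{7/4})$. The constants depend only on $\rho$.
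\end{proposition}

\begin{IEEEproof}
We may assume that the policy accepts any update that finds nothing held, or finds an update held for more than $1+w$. Adding these acceptances changes no existing delivery. Rule (\ref{rule}) already has this property.

\emph{Step 1: Clusters.} Let $\Pi_w=\Pi\cap(1+w,\infty)$. Let $\cC_w$ and $\cC'_{w,s}$ be the first $(1-w)$-clusters of $\Pi_w$ and $\{s\}\cup\Pi_w$, where $|s-1|\le w$. Divide $(2,\infty)$ into disjoint pairs of unit intervals. Let $\Lambda$ be the end of the first pair in which an occupied interval is followed by an empty one. All the clusters lie below $\Lambda$. This variable has an exponential tail, uniformly so when two given points are added to $\Pi$. We need two facts.

(i) With probability $1-O(w)$, $\cC_w=\cC$, and $\cC'_{w,s}$ is $\cC'$ with its first point moved to $s$. Indeed, a failure requires a point within $2w$ of $1$ or $2$, or two points below $\Lambda$ at a distance in $[1-w,1]$. The expected number of such configurations is $O(w)$.

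(ii) With probability $1-O(w\ln(1/w))$, all distinct points $y,y'$ of $\Pi$ below $\Lambda$ satisfy $|f_c(y)-f_c(y')|>Aw(y+y')$. Indeed, the left side is $|y-y'||y+y'-2c|/2$, so the violating pairs in $[1,z]^2$ have area $O(zw\ln(z/w))$. Sum this against the tail of $\Lambda$.

By H\"older's inequality, any fixed polynomial in $\Lambda$ has expectation $O(w^{3/4})$ on these exceptional events. In particular, $\E\min_{\cC_w}f_c=O(w^{3/4})$ by (\ref{cdef}).

\emph{Step 2: One cycle.} Fix $\delta=O(w)$. For any update $j$ and $y\ge1-w$, put
\begin{align*}
\Phi_j(y)&=\rho\int_{1-w}^{1+w}M(yp_j(s))\,ds=O(w),\\
\mu_j(y)&=y(T_j-1-\delta)+\Phi_j(y)=O(wy).
\end{align*}
For a mature update, $\Phi_k$ and $\mu_k$ denote the values at $Y_k$. Define
\begin{align*}
\Gamma_{k+1}&=f_c(Y_{k+1})+\mu_{k+1}+e_kY_kY_{k+1}-\Phi_k,\\
\Theta(w)&=\E\min_{\cC_w}f_c+\rho w\,\E[M(Y)+M(0)],\\
H(\delta)&=\Theta(w)+(J-a-\delta)\E Y .
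\end{align*}
Let $\E_k$ denote expectation given $\cF$ at the stopping time $t_k+1-w$. We claim that
\begin{equation}\label{cycle}
\E_k\Gamma_{k+1}\ge H(\delta)-O(w^{7/4})Y_k .
\end{equation}
Measure time from $t_k$, and consider $\Gamma_{k+1}+\Phi_k$, which is always at least $-O(1)$.

Suppose first that $\chi_k=0$. Then $e_k=0$, the next update is accepted, and $Y_{k+1}$ belongs to a fresh copy of $\cC_w$. Let $y^*$ be the point of this cluster closest to $c$, and $j^*$ the corresponding update. Outside the exceptional event of (ii), this point also minimizes $f_c+\mu$ over the cluster. On that event another point gains at most $O(w\Lambda)$. So the expected cost is at least
\[
\E[f_c(y^*)+\mu_{j^*}(y^*)]-O(w^{7/4}).
\]
The index $j^*$ is determined by the past and the generation times. In the informed queue, $\mu_j(y)$ is affine and nondecreasing in $(T_j,T'_j)$, so we can insert $\tau$ and $\tau'$. In the blind queue we can insert $\tau$. By (i), replacing $y^*$ by $Y$ in the $\mu$ term costs $O(w^{7/4})$. In both queues the bound becomes $H(\delta)-O(w^{7/4})$. This case has probability $1-O(w)$, and $H(\delta)=O(w^{3/4})$.

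Suppose next that the first generation in the window occurs at $s$, and put $u=Y_kp_k(s)$. A second one occurs there with conditional probability $O(w)$. Apart from this event there are two possibilities. If the update is discarded, then $Y_{k+1}\in\cC_w$, and the expected cost is at least $-O(w^{3/4})$. If it is accepted, then $Y_{k+1}\in\cC'_{w,s}$. Moreover $e_k$ may be replaced by $p_k(s)$, by independence in the blind queue and by definition in the informed one. Since $f_c(y)+uy=f_{c-u}(y)$, fact (i) bounds the expected cost below by $\E\min_{\cC'}f_{c-u}-O(w^{3/4})Y_k$. Either way it is at least $M(u)-O(w^{3/4})Y_k$.

Generations have intensity $\rho$, so
\[
\E_k[\chi_kM(u)]=\E_k\Phi_k+O(w^2).
\]
Combining the two cases proves (\ref{cycle}).

Rule (\ref{rule}) attains these estimates. For $s<1-w$ we have $p=1$, and the rule accepts exactly when $y+s$ is closer to $c$ than $y$ is. So it selects $y^*$ when $\chi_k=0$. If $\chi_{k-1}=0$, the value of $y$ for update $k$ is $Y_k$. In the window the rule then accepts when $u<\theta+O(w)$, which is the better choice up to $O(w)$. After accepting, it selects the cluster point closest to $c-u$.

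Under this rule, $Y_{k+1}$ is always bounded by a fresh copy of $\Lambda$. The reverse of (\ref{cycle}) therefore holds with error $O(w^{7/4})Y_k+O(w)\chi_{k-1}Y_k$, where $\chi_0=0$. This error has mean $O(w^{7/4})$. Also, the delays have bounded conditional moments, because a run of losses requires a run of occupied windows. Hence (\ref{delay}) gives $\E_kr_k\le O(w^{7/4})$.

\emph{Step 3: Summation.} By (\ref{delay}),
\begin{multline}\label{sum}
\sum_{k=1}^{\nu}U_k-(a+\delta)t_\nu=\sum_{k=1}^{\nu-1}\Gamma_{k+1}+\sum_{k=1}^{\nu}Y_kr_k\\
+f_c(Y_1)+\mu_1+e_\nu Y_\nu Y_{\nu+1}-\Phi_\nu .
\end{multline}
For the lower bound, we may assume that the expected area on $[0,h]$ is $O(h)$. After time $h$, let the policy make only the compulsory acceptances. Let $\nu$ be the first $k$ with $t_k+1-w\ge h$. This is a bounded stopping index, and update $\nu$ is delivered.

The sum of the $U_k$ is at most the area on $[0,t_\nu+2]$. Here $t_\nu\ge h-1$, and $t_\nu$ is no later than the first generation after $h+1$. The AoI at time $h$ is at most the square root of twice the area on $[0,h]$. So the area after $h$ has mean $O(\sqrt h)$. The last line of (\ref{sum}) is at least $-O(1)$, and $\E_kr_k\ge-O(w^2)$. Thus, if $H(\delta)\ge0$, the expected average on $[0,h]$ is at least $a+\delta-O(w^{7/4}+h^{-1/2})$.

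For rule (\ref{rule}), let $\nu$ be the first $k$ with $t_k\ge h$. The area on $[0,h]$ is at most $\sum_{k\le\nu}U_k$, and
\[
\E Y_\nu\le\Big(\E\sum_{k\le\nu}Y_k^2\Big)^{1/2}=O(\sqrt h).
\]
Thus, if $H(\delta)\le0$, its average AoI is at most $a+\delta+O(w^{7/4})$.

\emph{Step 4: The term $\Theta(w)$.} This term does not depend on the thresholds, so take $T_j=T'_j=1$, for which $J=a$. Under (\ref{rule}), the intervals between deliveries are then i.i.d.\ copies of $Y$. The average AoI is exactly $1+\E Y^2/(2\E Y)=a$. Step 3 with $\delta=\pm Aw^{7/4}$ now forces $\Theta(w)=O(w^{7/4})$. For general thresholds, apply Step 3 with $\delta=J-a+\Theta(w)/\E Y$.
\end{IEEEproof}

\subsection{Converse for Arbitrary Schemes}
From now on $w=4N^{-2/5}$, so that $nw^{7/4}=O(K)$. The information density of slot $t$, relative to the output law $\mathcal N(0,1+\gamma)$, is
\[
i_t=C+\frac{X_t^2-\gamma}{2(1+\gamma)}+\xi_t,\qquad
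\xi_t=\frac{\gamma(1-Z_t^2)+2X_tZ_t}{2(1+\gamma)} .
\]
The $\xi_t$ are martingale differences, with or without feedback. A Gaussian integral gives
\begin{equation}\label{mgf}
\E[e^{u\xi_t}\mid X_t,\text{past}]\le e^{u^2(1+X_t^2)},\qquad|u|\le\tfrac12 .
\end{equation}
Define $G^\pm(s)=1$ for $s<1-\epsilon\ln n$ and $G^\pm(s)=0$ for $s\ge1+\epsilon\ln n$. In between, let
\[
G^\pm(s)=Q\Big(\frac{s-1\mp AK/n}{\epsilon}\Big)\pm\frac A{\sqrt n},
\]
clipped to $[0,1]$. Both functions are nonincreasing, and
\begin{equation}\label{L1}
\int\big|G^\pm(s)-Q((s-1)/\epsilon)\big|\,ds=O(K/n).
\end{equation}

\begin{lemma}\label{normal}
Let $d'\in\{0,d\}$, $s\le2$ and $\ell=(1-d')L+O(K)$. Let $I$ be the sum of $i_t$ for a fixed input of length $m=ns+O(K)$ and energy at most $\gamma m+\kappa$. For large $N$,
\[
\Pr\{I<\ell\}\ge G^-(s+d')-n^{-20}.
\]
If the energy is also at least $\gamma m-\kappa$, then $\Pr\{I<\ell\}\le G^+(s+d')+n^{-20}$.
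\end{lemma}

\begin{IEEEproof}
If $|s+d'-1|\ge\epsilon\ln n$, each bound is trivial or follows from (\ref{mgf}) and the Chernoff bound. Otherwise, write the energy as $\gamma m+\kappa-E$ with $E\ge0$. By rotational invariance, $I$ is distributed as a sum of $m$ i.i.d.\ terms with bounded third moments and variance bounded away from zero. Its mean is $mC-E/(2+2\gamma)+O(\kappa)$, and its standard deviation is
\[
\sqrt{nV}+O\big((E+\kappa+|m-n|)/\sqrt n\big).
\]
For $|z|\le2\ln n$, the mean plus $z$ standard deviations is therefore at most $mC+z\sqrt{nV}+O(K)$. Equality holds up to $O(K)$ if $E\le2\kappa$. The Berry--Esseen theorem gives both claims.
\end{IEEEproof}

The next lemma extracts a queue from an arbitrary encoder. Call update $j$ \emph{accepted} if at most $e^{K/2}$ words $W$ satisfy $F_j(S_{j-1},W)=S_j$. It is \emph{replaced} at the next acceptance. Its slots are those that start while it is the latest accepted update. Let $I_j(t)$ be the sum of the information densities of its slots up to time $t$.

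\begin{lemma}\label{extract}
Consider any scheme, with or without feedback, and any interval of $n^3$ channel uses. With probability at least $1-n^{-20}$, every update $j$ generated in the interval and delivered by an integer time $t$ in it is accepted and satisfies
\begin{equation}\label{need}
I_j(t)+dL\,\one\{j\text{ is replaced by time }t\}\ge L-K .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix the seed, the generation times, $j$ and $t$. At most $n^3+1$ words are announced in the interval. Given $S_j$, the other contents and all the noise, these words are fixed, while $W_j$ is uniform on the preimage of $S_j$. So $j$ is delivered without being accepted with probability at most $(n^3+1)e^{-K/2}$.

Now fix $j'>j$ with $g_{j'}\le t$. Consider the joint law $\mathsf P$ of $W_1,\dots,W_{j'-1}$, $S_{j'}$ and $R_1,\dots,R_t$. Define another law $\mathsf Q$ by two changes. The outputs of the slots starting in $[g_j,g_{j'})$ are drawn independently from $\mathcal N(0,1+\gamma)$, and $S_{j'}$ is drawn uniformly from $\{0,1\}^B$. The scheme then runs on from $S_{j'}$ as usual.

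Under $\mathsf Q$ the outputs are independent of $W_j$, so $j$ is delivered with probability at most $(n^3+1)e^{-L}$. Under $\mathsf P$, a value of $S_{j'}$ for which $j'$ is accepted has conditional probability at most $e^{K/2}2^{-N}$. Thus, on the event that $j'$ replaces $j$ and (\ref{need}) fails,
\[
d\mathsf P/d\mathsf Q\le e^{I_j(t)+dL+K/2}\le e^{L-K/2}.
\]
Delivery on this event has $\mathsf P$-probability at most $(n^3+1)e^{-K/2}$.

If $j$ is not replaced by time $t$, change only the outputs of the slots from $g_j$ to $t$ to get the same bound. Sum over $j$, $j'$ and $t$. The expected number of terms is polynomial in $n$, while $K\ge N^{1/3}$.
\end{IEEEproof}

Reset the AoI to zero every $n^3$ channel uses, which can only lower it. We compare each resulting frame with a threshold queue of horizon $h=n^2$, whose policy is the sequence of acceptances. The exceptional event of Lemma~\ref{extract} changes the average AoI by $o(1)$.

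\subsubsection{Without feedback}
Condition on the seed, the generation times and all contents. The inputs and acceptances are then fixed. For a fixed $t$, the events (\ref{need}) involve disjoint slots and are independent. By Lemma~\ref{normal}, up to $n^{-20}$, (\ref{need}) fails with probability at least $G^-(s)$ for an update still held after time $s$. It fails with probability at least $G^-(x+d)$ for one replaced after time $x$.

The AoI exceeds $u$ when no update of the last $u$ time units has been delivered. Multiply these probabilities and integrate over $u$. Up to $o(1)$, the expected AoI is at least that of the blind queue with $\Pr\{T_j>s\}=G^-(s)$ and $T'_j=T_j-d$.

By (\ref{L1}), $\tau=1+O(K/n)$. Since $M$ is Lipschitz, we may replace $p(s)$ in (\ref{Jb}) by $Q((s+d-1)/\epsilon)$ at a cost $O(K/n)$. The substitution $s=1-d+\epsilon x$ gives
\begin{equation}\label{eval}
J=a-\alpha d+b\epsilon+O(K/n).
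\end{equation}
Proposition~\ref{queue} yields the lower bound in (\ref{nofb}).

\subsubsection{With feedback}
Let $\cF_t$ contain the seed, all contents, the generations up to $t$, and the noise of every slot that has started by $t$. For each update $j$, accepted or not, consider
\[
mC+\kappa+\sum\xi_t ,
\]
where the sum is over the first $m$ slots starting after $g_j$. By (\ref{power}), this process dominates the information density of those slots. Let $nT_j$ and $nT'_j$ be the times from $g_j$ to the start of the slots in which it first reaches $L-K$ and $(1-d)L-K$. Clip both thresholds to the window.

Condition on $\cF_{g_j}$ and all generation times. By (\ref{mgf}) and (\ref{power}), $|\sum\xi_t|\le\sqrt n\ln n$ for all $m\le2n$, except with probability $e^{-\Omega(\ln^2n)}$. So clipping is negligible. Optional stopping at the crossing slot, truncated at $2n$, shows that we can take $\tau=1-O(K/n)$ and $\tau'=1-d-O(K/n)$.

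When no clipping occurs, (\ref{need}) implies that this informed queue has delivered $j$ by time $t$. Proposition~\ref{queue} and (\ref{Ji}) yield the lower bound in (\ref{fb}).

\subsection{Soft Preemption Scheme}
\subsubsection{Encoder}
Mogul'skii's theorem \cite{Mog} states that a centered i.i.d.\ random walk with step variance $v\in(0,\infty)$ stays in $[-x,x]$ for $m$ steps with probability $\exp(-(1+o(1))\pi^2vm/(8x^2))$, when $x\to\infty$ and $x=o(\sqrt m)$. Hence i.i.d.\ $\mathcal N(0,\gamma)$ symbols satisfy
\begin{equation}\label{tube}
\Big|\sum_{t\le m}(X_t^2-\gamma)\Big|\le\kappa/2\quad\text{for all }m\le2n
\end{equation}
with probability $e^{-O(K)}$. Using the seed, draw all codewords independently from this law conditioned on (\ref{tube}). Each starting slot has a \emph{main} codeword of length $\lfloor2n\rfloor$ for every $N$-bit word. It also has a \emph{short} codeword of length $\lceil dn+A^2K\rceil$ for every word of $dN$ bits.

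Every codeword is preceded by $\lceil\kappa/\gamma\rceil$ silent slots. Any concatenation of truncated codewords then satisfies (\ref{power}): within a given window, the first piece has excess energy at most $\kappa$, and each later piece has none.

On acceptance, the source stores the new word and sends its main codeword. If $d>0$ and the old update is replaced inside its window, the source also keeps the first $dN$ bits of the old word, and sends their short codeword first. We then call the new update \emph{postponed}.

\subsubsection{Decoder}
The destination examines all starting slots among the last $3n$. A codeword passes if the information density of some received prefix reaches its threshold. This is $L+AK$ for a main codeword and $dL+AK$ for a short one. It is lowered to $(1-d)L+AK$ for a main codeword whose word begins with the bits of a passing short codeword. The destination announces the passing main word with the latest start. It does not need to know the generation times.

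An unsent codeword is independent of the outputs. For i.i.d.\ Gaussian symbols, the exponential of its information density has mean one. So it reaches a threshold $\ell$ with probability at most $2ne^{-\ell+O(K)}$. For large $A$, a union bound limits the probability of a false pass to $O(n^{-20})$ per slot. By (\ref{mgf}), a completely sent short codeword also passes with probability $1-O(n^{-20})$.

\subsubsection{Average AoI}
For an accepted update that is not postponed, let $nT_j$ and $nT'_j$ be the times after generation at which its main codeword first reaches the full and the lowered threshold. Use auxiliary independent randomness for any part that is not sent, and clip to the window. Give every other update an independent pair with the same law, drawn from the seed. These pairs are i.i.d.\ and independent of the generation times. Lemma~\ref{normal} gives
\begin{equation}\label{upper}
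\begin{aligned}
\Pr\{T_j>s\}&\le G^+(s)+n^{-20},\\
\Pr\{T'_j>s\}&\le G^+(s+d)+n^{-20}.
\end{aligned}
\end{equation}

The source runs (\ref{rule}) for this threshold queue. Without feedback it uses $p=\Pr\{T'_j>s\}$, so its decisions depend only on the generation times. With feedback it computes $p=\one\{T'_j>s\}$ from the stored word, the seed and the outputs. In that case it reserves $\lfloor\ln^2N\rfloor$ buffer bits for a postponement flag and two counters. These record how many updates ago the held update and the previously delivered one were generated, and so determine $s$ and $y$. The reservation changes $d$ by $O(K/n)$.

Since $M$ is nondecreasing, (\ref{upper}), (\ref{L1}) and Proposition~\ref{queue} bound the AoI of the two queues by the right sides of (\ref{nofb}) and (\ref{fb}). The real system can do worse than its queue in three ways.
\begin{itemize}
\item A short codeword delays at most two deliveries by $O(w)$. This needs two generations at distance $1\pm w$, which occur at rate $O(w)$.
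\item A delivery may be missed if a short codeword is interrupted, or if a postponed update is replaced in its window. This needs a third generation in one of two further intervals of length $O(w)$, and has rate $O(w^2)$.
\item A false pass occurs, a codeword fails to pass by the end of its length or window, or a counter overflows. These events have rate $O(n^{-10})$.
\end{itemize}
Call an update isolated if no other generation and no event of the third kind occurs within four time units of it. Such an update is accepted and delivered, and the later decisions do not depend on the earlier past. The gaps between isolated updates, and the numbers of generations in them, have exponential tails. Each discrepancy affects only its own gap. By H\"older's inequality, the three kinds add $O(w\cdot w^{3/4})$, $O(w^{7/4})$ and $o(1/n)$ to the normalized average AoI. This completes the proof of Theorem~\ref{main}.

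\subsection{High Generation Rates}
We prove Theorem~\ref{high}. The reduction to the blind queue with $T'_j=T_j$ and tail $G^-$ is uniform in $\lambda\le1$. The boundary estimates of Step 3 are uniform in $\rho\ge1$. Put $r=\min\{\rho,\sqrt n\}$ and $z=\sqrt{2\ln r}$, and let $E$ be exponential with rate $\rho$. By (\ref{closed}), $c=1/2+O(1/\rho)$ and $\E f_c(1+E)=0$.

For the converse, let $x_k\le Y_{k+1}$ be the holding time of update $k$. Averaged over the thresholds, $D_k\ge\tau+(1-3w)G^-(x_k)$. Hence, for any $v$,
\[
U_k-(\tau+v)Y_k\ge f_v(Y_k)+G^-(x_k)/2 .
\]
Fix a small $\eta>0$. Take $v=c+(1-2\eta)\epsilon z/2$ and $s_1=1+(1-\eta)\epsilon z$. We show that $f_v(Y_{k+1})+G^-(x_k)/2$ has nonnegative conditional mean. Note that $f_v$ increases on $[1-w,\infty)$.

If $x_k<1$, then $G^-(x_k)\ge1/3$ and $f_v(Y_{k+1})\ge-o(1)$. If $1\le x_k\le s_1$, then $G^-(x_k)\ge r^{-(1-\eta)^2+o(1)}$, while $f_v(Y_{k+1})\ge1/2-v\ge-r^{-1+o(1)}$. The remaining event $x_k>s_1$ is known at time $t_k+s_1$. On it, $Y_{k+1}\ge s_1+E$ for a fresh copy of $E$, and
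\[
\E f_v(s_1+E)\ge(s_1-1)(1-c)-(v-c)(s_1+1/\rho)\ge0 .
\]
Summing as in Step 3 gives $\Delta^*/n\ge\tau+v-O(1/n)$, where $\tau=1-o(\epsilon)$. Now let $\eta\to0$.

For achievability, use the code of Section III-C. Hold each update for $s_0=1+\epsilon(z+1)$, and then accept the next one generated. The $Y_k$ are i.i.d.\ copies of $s_0+E$, and $Y_k$ is independent of $D_k$. By (\ref{upper}), the loss probability is at most
\[
\E Q(z+E/\epsilon)+O(\epsilon)\le\min\{1,\rho\epsilon\}e^{-z^2/2}+O(\epsilon)=O(\epsilon).
\]
A loss requires $Y_{k+1}\le2$, so $\E D_k\le1+O(\epsilon)$. Also,
\[
\frac{\E Y_k^2}{2\E Y_k}\le c+\frac{s_0-1}2 .
\]
The gaps between real deliveries again have exponential tails, so events of the third kind add $o(1/n)$. Thus $\Delta^*/n\le a+\epsilon z/2+O(\epsilon)$, as required.

\subsection{Fixed Packet Blocklength}
We prove Theorem~\ref{block}. Letting $w\to0$ in Proposition~\ref{queue} shows that an error-free queue with service time $m$ has minimum average AoI $\Delta_0(m)=m\,a(\lambda m)$. The same proposition with $T_j=T'_j=1+u$ and $w=|u|\to0$ gives
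\[
\Delta_0'(m)=1+\alpha(\lambda m)>0 .
\]
Apply (\ref{age}) to the updates that are held for at least $m$ slots. The $i$th completed transmission after $t_k$ ends no earlier than $t_k+im$. So, given all decisions, $D_k$ stochastically dominates $m$ times a geometric variable of mean $1/(1-q_m)$. Adding a constant to all delays adds that constant to the average AoI. The average AoI is therefore at least
\[
\Delta_0(m)+\frac{mq_m}{1-q_m}.
\]

Fix a small $\eta>0$ and let $m_1=n+(1-\eta)\sigma\sqrt{\ln n}$. For $m\ge m_1$, the first term is at least $an+(1+\alpha-o(1))(m_1-n)$. For $n\le m<m_1$, it is at least $an$, and the second term is at least $n^{(1+\eta)/2}$. For $(1-\eta)n\le m<n$, the second term is at least $m$, while the first is at least $an-O(\eta n)$. For smaller $m$, the second term is exponentially large. Letting $\eta\to0$ proves the theorem.

\section{Numerical Results}
Table~\ref{tab} evaluates (\ref{closed}), with $b$ obtained by quadrature. By Theorem~\ref{main}, feedback lowers the AoI by as much as an additional $(b/\alpha)\sqrt{nV}/\ln2$ buffer bits would, up to $O(K)$.

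\begin{table}[h]
\caption{Coefficients of Theorem~\ref{main}}\label{tab}
\centering
\begin{tabular}{c|cccc}
\hline
$\rho$ & $a$ & $\alpha$ & $b$ & $b/\alpha$\\
\hline
$\sqrt2$ & 2.00 & 0.41 & 0.46 & 1.12\\
2 & 1.83 & 0.44 & 0.58 & 1.31\\
4 & 1.65 & 0.48 & 0.80 & 1.66\\
\hline
\end{tabular}
\end{table}

For $N=150$ and $\gamma=4.5$ dB, as in \cite{Wang}, we have $n\approx155$ and $\sigma\approx12.7$. At $\rho=2$, the leading term $an$ is about $285$ channel uses and the optimal penalty $b\sigma$ is about $7$. The fixed blocklength term $(1+\alpha)\sigma\sqrt{\ln n}$ is about $41$, and feedback corresponds to about $16$ buffer bits. These figures only illustrate the size of the asymptotic terms. They are not simulations, and the remainders need not be small at this $N$.

\section{Conclusions}
We determined the minimum average AoI, up to $o(\sqrt N)$, for Poisson updates at a fixed load over a Gaussian channel with a window power constraint, a shared seed and a buffer of $N$ to $N+N^{3/5}$ bits. Mixing updates in the buffer gives no advantage over a rateless code with the threshold rule (\ref{rule}) and a short remnant of the replaced update. The $\sqrt N$ penalty is the cost of replacing an update without knowing whether it has been decoded. Feedback removes it, given $\ln^2N$ spare bits, and $\Theta(\sqrt N)$ more buffer bits compensate for it. The second-order term for buffers that hold two or more updates is not settled here.

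\end{document}
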